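# A Convexity Proof of the Rademacher Complexity Bound for the Approximation of Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

For vector-valued functions with a kernel integral representation, uniform approximation by signed sums of computational units shared by all components is considered. A short proof is given of the error bound of Gnecco and Sanguineti. It consists of one elementary inequality for convex functions, applied first to select the units and then to select the signs. No concentration inequality, symmetrization, duality, or density argument is needed. The resulting bound is stronger than the original one: its constant is explicit, and the logarithm of the number of components disappears.

## 1. Introduction

A function of the form $\int K(\mathbf x,\mathbf t)\lambda(\mathbf t)\,d\mathbf t$ can be approximated by sampling finitely many computational units $K(\cdot,\mathbf t_i)$. Barron [1] and Girosi [2] bounded the resulting sup-norm error by Vapnik–Chervonenkis theory, and Gnecco and Sanguineti [3] did so in terms of the Rademacher complexity $\mathcal R_n$ of the kernel.

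In [4, Theorem 4.7], Gnecco and Sanguineti treated functions with $k$ components whose weights are dominated by one function $\lambda$. They showed that the same points $\mathbf t_1,\dots,\mathbf t_n$ can serve every component, with only the signs of the coefficients changing. Their error bound is of order $\|\lambda\|_1(\mathcal R_n+\tau+\tau\sqrt{\ln k})/\sqrt n$, where $\tau$ bounds $|K|$.

We know of no other published proof of that theorem, but there is closely related work with real coefficients in place of signs. Rahimi and Recht [5] and Yehudai and Shamir [6] approximated a given function with dominated weight by randomly drawn units. Chen, Long, and Wu [7] showed by duality that one draw of units can serve a whole class of functions. Mean-square estimates for networks with several outputs appear in [8]. Geometrically, the problem is related to the approximation of zonoids by zonotopes [9–11].

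Here we prove the theorem of [4] from Jensen's inequality, with the smaller bound $4\|\lambda\|_1\mathcal R_n/\sqrt n$. The points are chosen once for all admissible components, so there is no need for a union bound or for the tail estimates that support one.

Three ideas in the proof are borrowed. Replacing one summand at a time is the pattern of the usual proof of the contraction principle [12, Theorem 4.12]. The observation that a maximizing sign and a minimizing sign average to a random sign underlies the analysis of random-turn games in [13]. Our final choice of signs is a form of rounding by conditional expectations [14]; see [15] for related convexification results in Banach spaces. Our contribution is to reduce the whole theorem to the single inequality (3.1).

Section 2 fixes the notation, and Section 3 proves that inequality. Section 4 derives the approximation bounds. Section 5 compares the argument with the other available routes.

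## 2. Notations and definitions

Throughout, $X\subset\mathbb R^d$ is compact and $K:X\times X\to\mathbb R$ is continuous. We write $\|\cdot\|$ for the supremum norm of $\mathcal C(X)$ and $\|\cdot\|_1$ for the norm of $\mathcal L_1(X)$. The unit with parameter $\mathbf t$ is

$$v(\mathbf t)\triangleq K(\cdot,\mathbf t)\in\mathcal C(X).$$

Since $K$ is uniformly continuous, $v:X\to\mathcal C(X)$ is continuous.

For a Borel probability measure $P$ on $X$, define the bounded set

$$Z(P)\triangleq\Big\{\int_X g(\mathbf t)v(\mathbf t)\,dP(\mathbf t)\ \Big|\ g:X\to[-1,1]\text{ Borel}\Big\}\subset\mathcal C(X).\tag{2.1}$$

Each integrand is a uniform limit of Borel maps with finitely many values. Hence the integral exists in $\mathcal C(X)$, can be evaluated pointwise, and satisfies Jensen's inequality for every convex Lipschitz function on $\mathcal C(X)$.

The symbols $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ stand for independent uniform random signs, independent of all sampled points. The operator $\mathbb E_\varepsilon$ averages over the signs only, and $\mathbb E$ averages over everything. With $\mathbf t_1,\dots,\mathbf t_n$ drawn independently from $P$, the *Rademacher complexity* of the family $\{K(\mathbf x,\cdot)\}$, normalized as in [4], is

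$$\mathcal R_n\triangleq\frac1{\sqrt n}\,\mathbb E\sup_{\mathbf x\in X}\Big|\sum_{i=1}^n\varepsilon_iK(\mathbf x,\mathbf t_i)\Big|=\frac1{\sqrt n}\,\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iv(\mathbf t_i)\Big\|.\tag{2.2}$$

The suprema and minima averaged below are Lipschitz functions of the sampled units, so they are measurable.

## 3. A bound for a single computational unit

**Lemma 3.1.** *Let $\mathbf t$ have distribution $P$, and let $\Phi:\mathcal C(X)\to\mathbb R$ be convex and Lipschitz. Then*

$$\mathbb E\sup_{y\in Z(P)}\ \min_{c=\pm1}\Phi\big(y-c\,v(\mathbf t)\big)\le\mathbb E\,\Phi\big(2\varepsilon v(\mathbf t)\big).\tag{3.1}$$

*Proof.* Let $U(\mathbf t)$ be the larger and $L(\mathbf t)$ the smaller of the two numbers $\Phi(\pm2v(\mathbf t))$. Take $y=\int gv\,dP\in Z(P)$. The point $2g(\mathbf t)v(\mathbf t)$ lies on the segment with endpoints $\pm2v(\mathbf t)$, so Jensen's inequality gives $\Phi(2y)\le\int\Phi(2gv)\,dP\le\mathbb EU$. By convexity,

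$$\min_{c=\pm1}\Phi\big(y-c\,v(\mathbf t)\big)\le\tfrac12\Phi(2y)+\tfrac12L(\mathbf t)\le\tfrac12\mathbb EU+\tfrac12L(\mathbf t).$$

The last expression does not depend on $y$, and its mean is $\frac12\mathbb E(U+L)=\mathbb E\,\Phi(2\varepsilon v(\mathbf t))$. □

Taking for $P$ the point mass at a given $\mathbf t\in X$, we obtain in particular

$$\min_{c=\pm1}\Phi\big((a-c)v(\mathbf t)\big)\le\mathbb E_\varepsilon\Phi\big(2\varepsilon v(\mathbf t)\big)\qquad\text{for all }a\in[-1,1].\tag{3.2}$$

## 4. Bounds for vector-valued functions

The result to be proved is the following.

**Theorem 4.1** (see [4, Theorem 4.7]). *There is an absolute constant $C$ with the following property. Suppose that $X$ is a compact domain, $|K|\le\tau$ with $\tau>0$, and $\lambda\in\mathcal L_1(X)$ is nonnegative and nonzero. Let*

$$f_m(\mathbf x)=\int_XK(\mathbf x,\mathbf t)\widetilde\lambda_m(\mathbf t)\lambda(\mathbf t)\,d\mathbf t,\qquad m=1,\dots,k,$$

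*where the $\widetilde\lambda_m$ are measurable and $|\widetilde\lambda_m|\le1$ almost everywhere. Then for each $n\ge1$ one can find $\mathbf t_1,\dots,\mathbf t_n\in X$ and $c_{m,i}\in\{-1,+1\}$ such that, for all $m$,*

$$\sup_{\mathbf x\in X}\Big|f_m(\mathbf x)-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_{m,i}K(\mathbf x,\mathbf t_i)\Big|\le2\tau C\|\lambda\|_1\sqrt{\frac1n\max\Big\{\Big(\frac{\mathcal R_n+\tau}{2\tau}\Big)^2,\ \ln k\Big\}}.\tag{4.1}$$

As in the proof in [4], $\mathcal R_n$ refers here to the probability density $\lambda/\|\lambda\|_1$. We establish a stronger statement.

**Theorem 4.2.** *Let $P$ be a Borel probability measure on $X$, let $n\ge1$, and let $\mathcal R_n$ be given by (2.2). There are points $\mathbf t_1,\dots,\mathbf t_n\in X$ such that every $y\in Z(P)$ admits signs $c_1,\dots,c_n\in\{-1,+1\}$ with*

$$\Big\|y-\frac1n\sum_{i=1}^nc_iv(\mathbf t_i)\Big\|\le\frac{4\mathcal R_n}{\sqrt n}.\tag{4.2}$$

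*Proof.* Draw $\mathbf t_1,\dots,\mathbf t_n$ independently from $P$. Put $v_i\triangleq v(\mathbf t_i)$ and $S_j\triangleq2\sum_{i=j+1}^n\varepsilon_iv_i$, so that $S_n=0$ and $\mathbb E\|S_0\|=2\sqrt n\,\mathcal R_n$.

*Step 1: the points.* For $j=0,\dots,n$ and $u\in\mathcal C(X)$, let

$$\Phi_j(u)\triangleq\sup_{y\in Z(P)}\ \min_{a\in[-1,1]^j}\Big\|u+\sum_{i=1}^j(y-a_iv_i)\Big\|.\tag{4.3}$$

Thus $\Phi_0(u)=\|u\|$, and $\Phi_j$ involves only the first $j$ points. For fixed $y$, the minimum is the distance from $u$ to a convex set, so $\Phi_j$ is convex and 1-Lipschitz. For $j\ge1$, restricting $a_j$ to $\pm1$ gives

$$\Phi_j(u)\le\sup_{y\in Z(P)}\ \min_{c=\pm1}\Phi_{j-1}(u+y-cv_j).$$

Set $u=S_j$. The function $\Phi_{j-1}(S_j+\cdot)$ involves neither $\mathbf t_j$ nor $\varepsilon_j$. Applying Lemma 3.1 to it, conditionally on all the other variables, yields

$$\mathbb E\,\Phi_j(S_j)\le\mathbb E\,\Phi_{j-1}(S_j+2\varepsilon_jv_j)=\mathbb E\,\Phi_{j-1}(S_{j-1}).$$

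These $n$ inequalities combine to give

$$\mathbb E\,\Phi_n(0)\le\mathbb E\|S_0\|.\tag{4.4}$$

We may therefore fix $\mathbf t_1,\dots,\mathbf t_n$ so that

$$\Phi_n(0)+\mathbb E_\varepsilon\|S_0\|\le4\sqrt n\,\mathcal R_n.\tag{4.5}$$

*Step 2: the signs.* Let $y\in Z(P)$. By (4.3), some $a\in[-1,1]^n$ satisfies $\|ny-\sum_ia_iv_i\|\le\Phi_n(0)$. We choose the signs in order. Given $c_1,\dots,c_{j-1}$, apply (3.2) to the convex Lipschitz function $u\mapsto\mathbb E_\varepsilon\|\sum_{i<j}(a_i-c_i)v_i+u+S_j\|$. This provides a sign $c_j$ with

$$\mathbb E_\varepsilon\Big\|\sum_{i\le j}(a_i-c_i)v_i+S_j\Big\|\le\mathbb E_\varepsilon\Big\|\sum_{i<j}(a_i-c_i)v_i+S_{j-1}\Big\|.$$

After $n$ choices, $\|\sum_i(a_i-c_i)v_i\|\le\mathbb E_\varepsilon\|S_0\|$. The triangle inequality and (4.5) now give $\|ny-\sum_ic_iv_i\|\le4\sqrt n\,\mathcal R_n$, which is (4.2). □

*Proof of Theorem 4.1.* Let $P$ have density $\lambda/\|\lambda\|_1$. After a change on a null set, each $\widetilde\lambda_m$ is Borel with values in $[-1,1]$, so $f_m/\|\lambda\|_1\in Z(P)$. By Theorem 4.2, one choice of points makes the left-hand side of (4.1) at most $4\|\lambda\|_1\mathcal R_n/\sqrt n$ for every $m$, with suitable signs. The right-hand side of (4.1) is at least $C\|\lambda\|_1(\mathcal R_n+\tau)/\sqrt n$. Hence (4.1) holds with $C=4$. □

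*Remark 4.3.* As a bound for all kernels, (4.2) is optimal up to its constant. Let $P$ be uniform on the Euclidean unit ball $X$ of $\mathbb R^d$, with $d=2n$, and let $K(\mathbf x,\mathbf t)=\langle\mathbf x,\mathbf t\rangle$. On linear functions the supremum norm is the Euclidean norm, so $\mathcal R_n\le1$.

Let $\xi$ be a coordinate of a random point of $X$ and put $r=\mathbb E|\xi|$. Since $\mathbb E\xi^2=1/(d+2)$ and $\mathbb E\xi^4=3/((d+2)(d+4))$, Hölder's inequality gives $r^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge1/(12n)$. Taking for $g$ the sign of the $m$th coordinate shows that $r\langle\cdot,\mathbf e_m\rangle\in Z(P)$ for each standard basis vector $\mathbf e_m$.

If $V$ is the span of any $n$ points, then $\sum_m\operatorname{dist}(\mathbf e_m,V)^2=d-\dim V\ge d/2$. One of these $d$ functions therefore has approximation error at least $r/\sqrt2\ge1/\sqrt{24n}$. Thus the constant $4$ cannot be replaced by $1/5$.

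The next corollary removes the term $\ln k$ from the count of units in [4, Section 5].

**Corollary 4.4.** *In the setting of Theorem 4.1, suppose that $\mathcal R_n\le R$ for all $n$, and let $\eta>0$. For every positive integer*

$$n\ge16R^2\|\lambda\|_1^2/\eta^2,\tag{4.6}$$

*the scheme in (4.1) can approximate all $k$ components with error at most $\eta$. If $K$ is symmetric and positive semidefinite, one may take $R=\tau$.*

*Proof.* The first claim follows from (4.2). For the second, the Cauchy–Schwarz inequality for the kernel gives

$$\Big|\sum_i\varepsilon_iK(\mathbf x,\mathbf t_i)\Big|^2\le K(\mathbf x,\mathbf x)\sum_{i,j}\varepsilon_i\varepsilon_jK(\mathbf t_i,\mathbf t_j).$$

Hence $\mathbb E\|\sum_i\varepsilon_iv(\mathbf t_i)\|^2\le n\tau^2$, and so $\mathcal R_n\le\tau$. □

For a given $\lambda$, the number $nd$ of real parameters is thus independent of $k$, while the number of signs is $nk$. As in [4], $\lambda$ must dominate the weights of all the components.

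## 5. Comparison with other proofs

The proof in [4] has five ingredients:

1. an exponential tail bound for uniform deviations, imported from [3];
2. the invariance of the Rademacher complexity under multiplication by a sign-valued function;
3. a density lemma that replaces each $\widetilde\lambda_m$ by sign-valued functions built on fine partitions of $X$;
4. a union bound over the components;
5. the extraction of convergent subsequences of points and signs.

None of these is used above. Standard tools also suggest two other shortcuts, and both need more machinery than Sections 3 and 4.

The first is to draw $c_{m,i}$ at random with conditional mean $\widetilde\lambda_m(\mathbf t_i)$ and then argue as for random features [5, 6]. This dispenses with the density lemma and the subsequences. It still requires symmetrization, a concentration inequality such as McDiarmid's [16], and the union bound, and it retains the term $\ln k$.

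The second is to pass to the dual space, as is customary for zonoids [9, 10]. The Hahn–Banach theorem bounds $\Phi_n(0)$ by the supremum of an empirical process indexed by the dual unit ball. Symmetrization and the contraction principle then yield (4.4), so we claim no novelty for that intermediate estimate itself. This route needs those three theorems and, in addition, a separate rounding argument to produce signs. In the proof above, Lemma 3.1 takes the place of all four.

## References

[1] A. R. Barron, "Neural net approximation," in *Proceedings of the 7th Yale Workshop on Adaptive and Learning Systems*, pp. 69–72, 1992.

[2] F. Girosi, "Approximation error bounds that use VC-bounds," in *Proceedings of the International Conference on Artificial Neural Networks*, pp. 295–302, 1995.

[3] G. Gnecco and M. Sanguineti, "Approximation error bounds via Rademacher's complexity," *Applied Mathematical Sciences*, vol. 2, no. 4, pp. 153–176, 2008.

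[4] G. Gnecco and M. Sanguineti, "Estimates of the approximation error using Rademacher complexity: learning vector-valued functions," *Journal of Inequalities and Applications*, vol. 2008, Article ID 640758, 2008.

[5] A. Rahimi and B. Recht, "Uniform approximation of functions with random bases," in *Proceedings of the 46th Annual Allerton Conference on Communication, Control, and Computing*, pp. 555–561, 2008.

[6] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," arXiv:1904.00687, 2019.

[7] H. Chen, J. Long, and L. Wu, "A duality framework for analyzing random feature and two-layer neural networks," arXiv:2305.05642, 2023.

[8] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak, "Variation spaces for multi-output neural networks: insights on multi-task learning and network compression," *Journal of Machine Learning Research*, vol. 25, 2024.

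[9] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica*, vol. 162, pp. 73–141, 1989.

[10] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society*, vol. 108, pp. 363–369, 1990.

[11] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[13] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, "Random-turn Hex and other selection games," *American Mathematical Monthly*, vol. 114, pp. 373–387, 2007.

[14] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *Journal of Computer and System Sciences*, vol. 37, pp. 130–143, 1988.

[15] Z. Artstein and V. Kadets, "B-convexity, convexification of Minkowski averages in a Banach space, and SLLN for random sets," *Journal of Convex Analysis*, vol. 32, no. 1, pp. 61–70, 2025.

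[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics, 1989*, pp. 148–188, Cambridge University Press, Cambridge, 1989.
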